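\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm,a4wide}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Sp}{\mathcal{S}}
\newcommand{\xb}{\bar x}
\newcommand{\yb}{\bar y}
\newcommand{\tto}{\rightrightarrows}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\dom}{dom}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Calmness and Calculus: Short Proofs of Both Patterns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\bf Abstract.}
Benko and Mehlitz reduced a large part of generalized differential calculus to two
theorems, which estimate tangents and normals to the domain and to the values of a
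set-valued mapping. We prove both theorems from the definitions, including all
directional statements and all bounds in terms of moduli. For the domain, a single
passage to the limit replaces four. For the values, where the original proof invokes a
result of Gfrerer and Outrata, we minimize an explicit smooth function and read off the
required normal, together with its sharp bound, from the gradient. No subdifferential,
sum rule, or variational principle is used.

\section{Introduction}

Many sets in variational analysis arise from simpler ones by projecting and by slicing.
Sums and images of sets are projections, while intersections and pre-images are slices.
A set-valued mapping $M$ displays both operations, since its domain is a projection of
its graph and each value $M(\yb)$ is a slice of it. The main result of Benko and Mehlitz
\cite[Theorems~3.1 and~3.2]{BM} describes how tangents as well as regular, limiting, and
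directional limiting normals behave under these two operations. From this pair of
theorems, they derive rules for sets, marginal functions, compositions, and products.

The pattern for the \emph{domain} relies on inner semicompactness and (fuzzy) inner
calmness*, and it extends results from \cite{Be,BGO}. Its proof in \cite{BM} is
elementary. It contains four separate limiting arguments: one for tangents, one for
limiting normals, and two for directional normals, according to whether certain
difference quotients are bounded.

The pattern for the \emph{values} relies on calmness and lies deeper. Its essential part
is not proved in \cite{BM} but taken from Gfrerer and Outrata
\cite[Proposition~4.1]{GO}; the nondirectional version goes back to Henrion, Jourani, and
Outrata \cite[Theorem~4.1]{HJO}. The established method turns calmness into an exact
penalty inequality and then applies an optimality condition for the resulting nonsmooth
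problem. In the closely related pre-image rules of Benko, Gfrerer, and Outrata
\cite[Theorem~3.1]{BGO} and, recently, of Mao and Ye \cite[Theorem~2.6]{MY} in Asplund
spaces, this condition is the fuzzy sum rule \cite[Lemma~2.32]{Mo}, a form of the
extremal principle.

This note simplifies both proofs. For the domain, we normalize the step size and the
displacement in the range space \emph{jointly}, so that one convergent subsequence serves
all assertions. For the values, we dispense with the nonsmooth problem and the theory
behind it. The penalty $\sqrt{\|\cdot\|^2+\varepsilon^2}$ is smooth, and its gradient has
norm at most one. Hence the multiplier bound is automatic, and calmness is needed only to
locate one sequence of minimizers. The only tools are compactness and Fermat's rule.

Several ingredients are borrowed. Obtaining multipliers from minimizers of smooth penalty
functions is classical, see McShane \cite{McS}, Mordukhovich \cite{Mo76}, and the proof of
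\cite[Theorem~6.14]{RW}, and the above smoothing of the norm is folklore.
Estimate~\eqref{eq:calm} below is the computation behind exact penalization
\cite[Proposition~2.4.3]{Cl}, as used in \cite{BGO,GO}, and perturbations of size $t_k^2$
appear in \cite{BGO}. The joint normalization is that of the cosmic closure
\cite[Chapter~3]{RW}; it merges the two kinds of cluster points from
\cite[Section~2]{BGO}. Specializing a directional estimate to the zero direction or to the
zero normal is done elsewhere in \cite[Sections~3 and~4]{BM}. Our contribution is the
resulting proofs, not the theorems.

Section~\ref{sec:prelim} fixes the terminology, Section~\ref{sec:main} contains the two
theorems with their proofs, and Section~\ref{sec:concl} comments on the scope of the
method.

\section{Preliminaries}\label{sec:prelim}

\subsection{Tangents, Normals, and Derivatives}

All spaces are Euclidean, with closed unit ball $\B$ and unit sphere $\Sp$. We use the
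polar cone $A^\circ:=\{z^*\mid\langle z^*,z\rangle\le0\ \forall z\in A\}$ and the
convention $\inf\varnothing:=\infty$. By $t_k\downarrow0$ we mean that $t_k>0$ and
$t_k\to0$. A set is \emph{locally closed} around a point if its intersection with some
closed neighborhood of that point is closed.

A sequence $(z_k)$ \emph{converges to $z$ from $w$} if $(z_k-z)/t_k\to w$ for some
$t_k\downarrow0$. Every sequence with limit $z$ converges to $z$ from $0$, as the choice
$t_k:=\|z_k-z\|^{1/2}+1/k$ shows.

Let $\Omega$ be any set and $z\in\Omega$. The \emph{tangent cone} $T_\Omega(z)$ consists
of all $w$ from which some sequence in $\Omega$ converges to $z$. The \emph{regular normal
cone} is $\widehat N_\Omega(z):=T_\Omega(z)^\circ$. The \emph{directional limiting normal
cone} $N_\Omega(z;w)$ consists of all limits of vectors
$z_k^*\in\widehat N_\Omega(z_k)$, where $(z_k)\subset\Omega$ converges to $z$ from $w$.
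Admitting all sequences in $\Omega$ with limit $z$ gives the \emph{limiting normal cone}
$N_\Omega(z)$. Thus,
\begin{equation}\label{eq:zero}
 N_\Omega(z;w)\subset N_\Omega(z)=N_\Omega(z;0).
\end{equation}
We need two textbook facts, cf.\ \cite[Chapter~6]{RW}.

\begin{lemma}\label{lem:basic}
Let $z\in\Omega$.
\begin{itemize}
\item[(i)] If $z^*\in\widehat N_\Omega(z)$ and $\varepsilon>0$, then
 $\langle z^*,z'-z\rangle\le\varepsilon\|z'-z\|$ for all $z'\in\Omega$ near $z$.
\item[(ii)] \textup{(Fermat's rule)} If $z$ is a local minimizer on $\Omega$ of a
 differentiable function $f$, then $-\nabla f(z)\in\widehat N_\Omega(z)$.
\end{itemize}
\end{lemma}
\begin{proof}
If (i) fails along $z_k\to z$, then a cluster point $w$ of $(z_k-z)/\|z_k-z\|$ is a
tangent with $\langle z^*,w\rangle\ge\varepsilon$, a contradiction. In (ii), if
$z_k\in\Omega$, $t_k\downarrow0$, and $(z_k-z)/t_k\to w$, then
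$\langle\nabla f(z),w\rangle=\lim_k(f(z_k)-f(z))/t_k\ge0$.
\end{proof}

For $M\colon\R^m\tto\R^n$, let $\dom M:=\{y\mid M(y)\ne\varnothing\}$ and
$\gph M:=\{(y,x)\mid x\in M(y)\}$. The \emph{graphical derivative} and the \emph{regular
coderivative} at $(y,x)\in\gph M$ are
\begin{align*}
 DM(y,x)(v)&:=\{u\mid(v,u)\in T_{\gph M}(y,x)\},\\
 \widehat D^*M(y,x)(x^*)&:=\{y^*\mid(y^*,-x^*)\in\widehat N_{\gph M}(y,x)\}.
\end{align*}
Using $N_{\gph M}(y,x)$ or $N_{\gph M}((y,x);(v,u))$ in the second formula defines the
\emph{limiting coderivative} $D^*M(y,x)$ and the \emph{directional limiting coderivative}
$D^*M((y,x);(v,u))$.

\subsection{Calmness-Type Properties}

We recall the notions from \cite[Section~2.2]{BM}. The inner ones are always understood
w.r.t.\ $\dom M$, and the following terms shorten their description. A \emph{lift} of a
sequence $y_k\to\yb$ is a convergent sequence $x_k\to\xb\in\R^n$ with $x_k\in M(y_k)$ for
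all $k$. It is a \emph{$\kappa$-lift} if, in addition,
\begin{equation}\label{eq:lift}
 \|x_k-\xb\|\le\kappa\|y_k-\yb\|\quad\text{for all }k.
\end{equation}

\begin{definition}\label{def:inner}
Fix $\yb\in\dom M$ and $v\in\R^m$, and consider the sequences in $\dom M$ which converge
to $\yb$ from $v$. At $\yb$ in direction $v$, the mapping $M$ is called
\begin{itemize}
\item[(i)] \emph{inner semicompact} if each of them has a subsequence with a lift;
\item[(ii)] \emph{inner calm*} if, for some $\kappa>0$, each of them has a subsequence
 with a $\kappa$-lift;
\item[(iii)] \emph{inner calm* in the fuzzy sense} if $v\notin T_{\dom M}(\yb)$ or if, for
 some $\kappa>0$, at least one of them has a $\kappa$-lift.
\end{itemize}
The \emph{modulus} in (ii) and (iii) is the infimum of these $\kappa$, and it is $0$ for
$v\notin T_{\dom M}(\yb)$. If no direction is named, then (i) and (ii) refer to $v=0$,
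i.e., to all sequences in $\dom M$ with limit $\yb$, while (iii) is required for all
$v\in\Sp$.
\end{definition}

If (iii) holds for all $v\in\Sp$, then it holds for all $v\in\R^m$: positive multiples of
$v$ give the same sequences, and constant sequences settle the case $v=0$.

\begin{definition}\label{def:calm}
The mapping $M$ is \emph{calm} at $(\yb,\xb)\in\gph M$ in direction $u\in\R^n$ if some
$\kappa>0$ has the following property. Whenever $x_k\in M(y_k)$ and $(x_k)$ converges to
$\xb$ from $u$, there are $\tilde x_k\in M(\yb)$ with
$\|x_k-\tilde x_k\|\le\kappa\|y_k-\yb\|$ for large $k$. The \emph{modulus} is the infimum
of these $\kappa$. If no direction is named, then $u=0$ is meant.
\end{definition}

\section{On the Proofs of the Two Patterns}\label{sec:main}

The two patterns are mirror images of each other. A regular normal to the domain passes
to the graph at no cost, and the assumption supplies its base point. A point of $M(\yb)$
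passes to the graph at no cost, and the assumption supplies the missing component of the
normal. We begin with the domain, that is, with \cite[Theorem~3.1]{BM}.

\begin{theorem}\label{thm:domain}
Let $M\colon\R^m\tto\R^n$ and $\yb\in\dom M$, and let $\gph M$ be locally closed around
each point of $\{\yb\}\times\R^n$.
\begin{itemize}
\item[$\mathbf T$] \textup{Tangents:} One has
\[
 T_{\dom M}(\yb)\supset\bigcup_{\xb\in M(\yb)}\dom DM(\yb,\xb).
\]
If $M$ is inner calm* at $\yb$ in the fuzzy sense, with modulus $\bar\kappa_v$ in
direction $v$, then equality holds, and
\begin{equation}\label{eq:T}
 T_{\dom M}(\yb)=\Bigl\{v\Bigm|\inf_{\xb\in M(\yb)}\ \inf_{u\in DM(\yb,\xb)(v)}\|u\|
 \le\bar\kappa_v\|v\|\Bigr\}.
\end{equation}
If $M$ is inner calm* at $\yb$ with modulus $\bar\kappa$, then $\bar\kappa$ may replace
$\bar\kappa_v$.

\item[$\mathbf{\widehat N}$] \textup{Regular normals:} One has
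\[
 \widehat N_{\dom M}(\yb)\subset\bigcap_{\xb\in M(\yb)}\widehat D^*M(\yb,\xb)(0),
\]
with equality if $M$ is inner calm* at $\yb$ in the fuzzy sense.

\item[$\mathbf N$] \textup{Limiting normals:} Inner semicompactness of $M$ at $\yb$ implies
\[
 N_{\dom M}(\yb)\subset\bigcup_{\xb\in M(\yb)}D^*M(\yb,\xb)(0).
\]

\item[$\mathbf{dN}$] \textup{Directional limiting normals:} Inner semicompactness of $M$ at
$\yb$ in direction $v\in\R^m$ implies
\begin{align*}
 N_{\dom M}(\yb;v)\subset\bigcup_{\xb\in M(\yb)}
 \Biggl[&\bigcup_{u\in DM(\yb,\xb)(v)}D^*M((\yb,\xb);(v,u))(0)\\
 &\cup\bigcup_{u\in DM(\yb,\xb)(0)\cap\Sp}D^*M((\yb,\xb);(0,u))(0)\Biggr].
\end{align*}
If $M$ is inner calm* at $\yb$ in direction $v$ and $\kappa$ exceeds the corresponding
modulus, then the second union in the brackets can be dropped, and the first one can be
restricted to $\|u\|\le\kappa\|v\|$.
\end{itemize}
\end{theorem}

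\begin{proof}
At every $(y,x)\in\gph M$, we have
\begin{equation}\label{eq:free}
 \dom DM(y,x)\subset T_{\dom M}(y),\qquad
 \widehat N_{\dom M}(y)\subset\bigl(\dom DM(y,x)\bigr)^\circ=\widehat D^*M(y,x)(0).
\end{equation}
Indeed, the first inclusion follows by dropping the $x$-component of a sequence in the
graph, the second is its polar, and the equality holds since
$\langle(y^*,0),(v,u)\rangle=\langle y^*,v\rangle$. This proves the unconditional part of
$\mathbf T$ and shows that $\mathbf{\widehat N}$ follows from $\mathbf T$ by taking polars.

The rest comes from one limit. Suppose that $t_k\downarrow0$, that $(y_k)$ has a lift
$x_k\to\xb$, and that
\begin{equation}\label{eq:data}
 (y_k-\yb)/t_k\to v,\qquad \widehat N_{\dom M}(y_k)\ni y_k^*\to y^*.
\end{equation}
The vectors $(t_k,x_k-\xb)$ are nonzero and tend to zero. Normalizing them, passing to a
subsequence, and rescaling by a positive constant, we find $s_k\downarrow0$ with
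\[
 (t_k,x_k-\xb)/s_k\to(\lambda,u)\in(\{1\}\times\R^n)\cup(\{0\}\times\Sp).
\]
Then $(y_k-\yb,x_k-\xb)/s_k\to(\lambda v,u)$, and
$y_k^*\in\widehat D^*M(y_k,x_k)(0)$ by \eqref{eq:free}. Together with the closedness
assumption, this gives
\begin{equation}\label{eq:limit}
 \xb\in M(\yb),\qquad u\in DM(\yb,\xb)(\lambda v),\qquad
 y^*\in D^*M((\yb,\xb);(\lambda v,u))(0).
\end{equation}
For a $\kappa$-lift, dividing \eqref{eq:lift} by $s_k$ yields
$\|u\|\le\kappa\lambda\|v\|$, which forces $\lambda=1$ and $\|u\|\le\kappa\|v\|$.

Every $y^*\in N_{\dom M}(\yb;v)$ comes with sequences as in \eqref{eq:data}, and the
assumptions of $\mathbf{dN}$ provide a lift, respectively a $\kappa$-lift, of a
subsequence. So \eqref{eq:limit} proves $\mathbf{dN}$. By \eqref{eq:zero}, the case $v=0$
gives $\mathbf N$.

Under the fuzzy assumption, let $v\in T_{\dom M}(\yb)$ and $\kappa>\bar\kappa_v$. Some
sequence converging to $\yb$ from $v$ has a $\kappa$-lift, and \eqref{eq:limit} with
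$y_k^*:=0$ gives $\xb\in M(\yb)$ and $u\in DM(\yb,\xb)(v)$ with $\|u\|\le\kappa\|v\|$.
Letting $\kappa\downarrow\bar\kappa_v$ and writing $R$ for the right-hand side of
\eqref{eq:T}, we obtain
\[
 T_{\dom M}(\yb)\subset R\subset\bigcup_{\xb\in M(\yb)}\dom DM(\yb,\xb)
 \subset T_{\dom M}(\yb).
\]
Inner calmness* implies the fuzzy property with $\bar\kappa_v\le\bar\kappa<\infty$, so
this chain then also holds with $\bar\kappa$ in the definition of $R$. This proves
$\mathbf T$.
\end{proof}

Local closedness of $\dom M$, which is also assumed in \cite{BM}, was not used. We turn to
the values of $M$, that is, to \cite[Theorem~3.2]{BM}.

\begin{theorem}\label{thm:values}
Let $M\colon\R^m\tto\R^n$, and let $\gph M$ be locally closed around $(\yb,\xb)\in\gph M$.
\begin{itemize}
\item[$\mathbf T$] \textup{Tangents:} One has $T_{M(\yb)}(\xb)\subset DM(\yb,\xb)(0)$, with
equality if $M$ is calm at $(\yb,\xb)$.

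\item[$\mathbf{\widehat N}$] \textup{Regular normals:} One has
$\widehat N_{M(\yb)}(\xb)\supset-\dom\widehat D^*M(\yb,\xb)$.

\item[$\mathbf N$] \textup{Limiting normals:} Calmness of $M$ at $(\yb,\xb)$ with modulus
$\bar\kappa\ge0$ implies
\[
 N_{M(\yb)}(\xb)\subset
 \Bigl\{-x^*\Bigm|\inf_{y^*\in D^*M(\yb,\xb)(x^*)}\|y^*\|\le\bar\kappa\|x^*\|\Bigr\}
 \subset-\dom D^*M(\yb,\xb).
\]

\item[$\mathbf{dN}$] \textup{Directional limiting normals:} Calmness of $M$ at $(\yb,\xb)$
in direction $u\in\R^n$ with modulus $\bar\kappa_u\ge0$ implies
\begin{align*}
 N_{M(\yb)}(\xb;u)&\subset
 \Bigl\{-x^*\Bigm|\inf_{y^*\in D^*M((\yb,\xb);(0,u))(x^*)}\|y^*\|
 \le\bar\kappa_u\|x^*\|\Bigr\}\\
 &\subset-\dom D^*M((\yb,\xb);(0,u)).
\end{align*}
\end{itemize}
\end{theorem}

\begin{proof}
Since $\{\yb\}\times M(\yb)\subset\gph M$, we have
$\{0\}\times T_{M(\yb)}(\xb)\subset T_{\gph M}(\yb,\xb)$. This is the inclusion in
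$\mathbf T$, and testing a regular normal to the graph against these tangents gives
$\mathbf{\widehat N}$. Conversely, let $x_k\in M(y_k)$, $t_k\downarrow0$, and
$(y_k-\yb,x_k-\xb)/t_k\to(0,u)$. Calmness provides $\tilde x_k\in M(\yb)$ with
$(x_k-\tilde x_k)/t_k\to0$. Hence $(\tilde x_k-\xb)/t_k\to u$, and $\mathbf T$ follows.

Assertion $\mathbf N$ is the case $u=0$ of $\mathbf{dN}$, and the second inclusion in
$\mathbf{dN}$ holds because $\inf\varnothing=\infty$. For the first one, fix
$x^*\in N_{M(\yb)}(\xb;u)$ and any $\kappa>\bar\kappa_u$, and put $L:=\kappa\|x^*\|$. It
suffices to find $y^*$ with
\begin{equation}\label{eq:goal}
 \|y^*\|\le L,\qquad(y^*,x^*)\in N_{\gph M}((\yb,\xb);(0,u)).
\end{equation}

Take $t_k\downarrow0$, $x_k\in M(\yb)$, and $x_k^*\in\widehat N_{M(\yb)}(x_k)$ with
$(x_k-\xb)/t_k\to u$ and $x_k^*\to x^*$, and put $\varepsilon_k:=\|x_k^*-x^*\|+1/k$. By
Lemma~\ref{lem:basic}(i) with $\varepsilon=1/k$, there is $r_k\in(0,t_k^2]$ such that
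\begin{equation}\label{eq:radius}
 \langle x^*,h\rangle\le\varepsilon_k\|h\|
 \quad\text{whenever}\quad x_k+r_kh\in M(\yb),\ \|h\|\le1+\kappa.
\end{equation}
The set $\{(a,b)\in\B\mid(\yb,x_k)+r_k(a,b)\in\gph M\}$ contains the origin, and for large
$k$ it is compact by local closedness. Let $(a_k,b_k)$ minimize on this set the smooth
function
\[
 f_k(a,b):=L\sqrt{\|a\|^2+\varepsilon_k^2}-\langle x^*,b\rangle+\|(a,b)\|^2.
\]
As $r_k\le t_k^2$, the points $z_k:=(\yb,x_k)+r_k(a_k,b_k)\in\gph M$ converge to
$(\yb,\xb)$ from $(0,u)$. Definition~\ref{def:calm} applies to this sequence and gives,
for large $k$, points $x_k+r_kh_k\in M(\yb)$ with $\|b_k-h_k\|\le\kappa\|a_k\|$. In
particular, $\|h_k\|\le1+\kappa$, so \eqref{eq:radius} yields
\begin{equation}\label{eq:calm}
 \langle x^*,b_k\rangle=\langle x^*,b_k-h_k\rangle+\langle x^*,h_k\rangle
 \le L\|a_k\|+(1+\kappa)\varepsilon_k.
\end{equation}
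Consequently,
\[
 \|(a_k,b_k)\|^2-(1+\kappa)\varepsilon_k\le f_k(a_k,b_k)\le f_k(0,0)=L\varepsilon_k,
\]
and $(a_k,b_k)\to0$. Thus the constraint $(a,b)\in\B$ is eventually inactive, and $z_k$ is
then a local minimizer of $z\mapsto r_kf_k\bigl((z-(\yb,x_k))/r_k\bigr)$ on $\gph M$.
Fermat's rule reads
\[
 (y_k^*,x^*)-2(a_k,b_k)\in\widehat N_{\gph M}(z_k),\qquad\text{where}\quad
 y_k^*:=-\frac{L\,a_k}{\sqrt{\|a_k\|^2+\varepsilon_k^2}}.
\]
Since $\|y_k^*\|\le L$, the sequence $(y_k^*)$ has a cluster point $y^*$, and this point
satisfies \eqref{eq:goal}.
\end{proof}

The constants cannot be improved: for $M(y):=\{cy\}$ on $\R$, the calmness modulus is
$|c|$, while $N_{M(0)}(0)=\R$ and $D^*M(0,0)(x^*)=\{cx^*\}$.

\begin{remark}
The exact penalty method of \cite{BGO,GO,MY} has three stages. One proves a penalty
inequality on a ball around each $x_k$, placed inside a directional neighborhood. One then
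applies a nonsmooth optimality condition. Finally, one passes to regular normals at
auxiliary points and controls the errors. Above, the first stage shrinks to
\eqref{eq:calm}, an estimate at one point for each $k$, and no directional neighborhood
occurs. The other two stages are replaced by differentiating $f_k$, which gives an exact
regular normal at a point already known to approach $(\yb,\xb)$ from the right direction.
\end{remark}

\section{Concluding Remarks}\label{sec:concl}

Both patterns of \cite{BM} follow from the definitions, compactness, and Fermat's rule.
The savings are of different kinds. The proof of Theorem~\ref{thm:domain} uses the same
elementary means as the original one, but it takes only one limit. The proof of
Theorem~\ref{thm:values} removes the dependence on nonsmooth calculus. Hence the
intersection and pre-image rules which \cite{BM} derives from that theorem no longer
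presuppose a sum rule for subdifferentials. Like the theorems, our arguments are
finite-dimensional. They use compactness of the unit ball and do not replace the fuzzy
calculus in the Asplund space setting of \cite{MY}.

\end{document}
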